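# A (log n)² barrier for the prior-based Bayesian information criterion in random two-level designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The prior-based Bayesian information criterion (PBIC) assigns independent heavy-tailed priors along the eigenvectors of each model's information matrix. We determine how large a dimension this construction tolerates in a benign problem. The problem is all-subsets regression with known error variance, independent $\pm1$ covariates, $s$ coefficients drawn from a fixed centered normal distribution, and $m$ zero coefficients, where $s+m\le n^{1/4}$. BIC is consistent throughout this range. For bounded $m$, PBIC is consistent if and only if $s=o(\log^2 n)$. For $m\to\infty$, the transition occurs when $s\log m$ is of order $\log^2 n$, and beyond it we find the exact order of the number of spurious covariates selected. The same results hold for PBIC*, and for every fixed symmetric prior with Lipschitz log density used along the eigenvectors. The cause is that one irrelevant covariate rotates a positive fraction of the eigenvectors. Replacing the diagonalization by a symmetric square root keeps the closed form and restores consistency in this problem.

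**KEYWORDS**

Bayes factors; variable selection; consistency; false discoveries; robust priors; eigenvectors of random matrices.

## 1. Background

### 1.1. *The original PBIC (Bayarri et al., 2019)*

Consider the linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $X$ is $n\times p$ with entries $\pm1$. Every subset $J\subseteq\{1,\dots,p\}$ of the columns is a candidate model, so no parameter is common to all models.

Write $\mathrm{RSS}_J$ for the residual sum of squares of model $J$, $\hat\beta_J$ for its mle, and $G_J=X_J^tX_J$ for its information matrix. Let $\lambda_{J,1}\le\lambda_{J,2}\le\cdots$ be the eigenvalues of $G_J$, with orthonormal eigenvectors $u_{J,i}$. When eigenvalues are repeated, any measurable choice of eigenvectors depending only on $X_J$ is allowed. Vectors indexed by $J$ are padded with zeros and regarded as elements of $\mathbb R^p$.

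The method of [5] gives the coordinates $\xi_i=\langle u_{J,i},\beta\rangle$ independent Cauchy-like priors, scaled by the effective sample size of [7]. For a $\pm1$ design the effective sample size of $\xi_i$ is $\lambda_{J,i}$, and all the prior scales equal 1. Apart from a constant common to all models, formula (17) of [5] becomes
$$\mathrm{PBIC}(J)=\mathrm{RSS}_J+\sum_i\log(1+\lambda_{J,i})+\sum_i f_R\left(\sqrt{\frac{\lambda_{J,i}}{1+\lambda_{J,i}}}\,\langle u_{J,i},\hat\beta_J\rangle\right),\tag{1}$$
where
$$f_R(t)=\log2-2\log\frac{1-e^{-t^2}}{t^2}.$$
Up to that constant, (1) is exactly $-2$ times a log marginal likelihood. The variant PBIC* replaces $f_R(t)$ by $f_R(\sqrt{1.3})+\log(t^2/1.3)$ when $t^2>1.3$. Both functions are even and Lipschitz.

### 1.2. *A problem with the diagonalization*

Suppose the true model has $s$ covariates and we add one that is irrelevant. The estimate hardly changes, and the second term of (1) charges about $\log n$.

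The last term, however, is now evaluated in a different basis. By Maxwell's classical characterization, a product prior that is not normal is not rotation invariant. We show that in a random design a positive fraction of the basis vectors move, so the last term changes by a random amount of order $\sqrt s$. This competes with the penalty as soon as $s$ is of order $\log^2n$. A search over many irrelevant covariates makes matters worse, because it picks those that happen to rotate the basis favorably.

### 1.3. *Related work*

Consistency of PBIC in fixed dimension is discussed in [5]. Theorem 5.2 of that paper treats a growing number of group means, following [18, 8]. The inconsistency found there concerns weak signals with bounded effective sample sizes.

For intrinsic Bayes factors between nested linear models, inconsistency appears when the dimension is proportional to $n$ ([15]). BIC can overfit through multiplicity when the number of covariates grows faster than $\sqrt n$ ([12]). The failure studied here has a different cause. It occurs at polylogarithmic dimension, with easily detected signals and all effective sample sizes close to $n$. We know of no earlier result of this kind.

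That eigenvectors change when a row and column are added is known in random matrix theory. The closest work is [3], which describes limiting overlaps for consecutive minors of Wigner and Wishart matrices. See also [1] for macroscopic minors and [2] for the spectral edge. We need a different statement, with exponentially small failure probability and an arbitrary reference basis. Our proof starts from the eigenvector equation and interlacing, as do the delocalization arguments of [13]. The comparison argument in the Appendix is that of [10, 16].

### 1.4. *Overview of the paper*

Section 2 states the main theorem. Section 3 proves that the eigenvectors rotate, and Section 4 finds the effect on the prior term. Section 5 completes the proof and gives a modification of PBIC that avoids the problem.

## 2. The barrier

### 2.1. *Two preliminaries*

**The sampling model.** The following assumptions hold throughout.

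- The integers $s,m\ge1$ may depend on $n$, and $p=s+m\le n^{1/4}$.
- The entries of $X$ are independent uniform signs.
- The true model is $S=\{1,\dots,s\}$. Its coefficients are independent $N(0,\tau^2)$, with $\tau>0$ fixed, and the other coefficients are zero.
- $X$, $\beta$ and $\varepsilon$ are independent, and probabilities refer to all three.

We write $\ell=\log n$. Criteria may be defined arbitrarily when $X$ does not have full rank, an event whose probability tends to zero.

**The class of criteria.** A *principal-axes criterion* is one of the form
$$\mathrm{IC}(J)=\mathrm{RSS}_J+|J|\ell+\sum_i f(\langle u_{J,i},\hat\beta_J\rangle)+\rho_J,\tag{2}$$
where $f$ is a fixed, even, nonconstant Lipschitz function and $\max_J|\rho_J|\to0$ in probability.

PBIC and PBIC* belong to this class. So does the exact Bayes criterion that gives the $\xi_i$ independent priors with any fixed even density whose logarithm is Lipschitz. Examples are the Cauchy, Student, Laplace and logistic densities. These facts are checked in Section 5.1.

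### 2.2. *The main result*

Let $\hat J$ minimize the criterion, and let $\hat k=|\hat J\setminus S|$ be the number of spurious covariates selected. Consistency means $P(\hat J=S)\to1$. Define the real number
$$k_n=\max\{k\in(0,m]:\ k\log^2n\le s\log(em/k)\}.\tag{3}$$

**Theorem 2.1.** *In the sampling model of Section 2.1, every principal-axes criterion satisfies $P(\hat J\supseteq S)\to1$ and has the following properties.*

*(a) $\hat k=O_P(k_n)$. In particular, the criterion is consistent if $s\log(em)=o(\log^2n)$.*

*(b) If $k_n\to\infty$, then for each $\delta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty} P(\hat k\ge ck_n)\ge1-\delta.$$
*In particular, $P(\hat J=S)\to0$ if $m\to\infty$ and $s\log m/\log^2n\to\infty$.*

*(c) If $\liminf s/\log^2n>0$, then*
$$\liminf_{n\to\infty}P\{\mathrm{IC}(S\cup\{s+1\})<\mathrm{IC}(S)\}>0.$$
*If $s/\log^2n\to\infty$, this probability tends to $1/2$. For bounded $m$, the criterion is consistent if and only if $s=o(\log^2n)$.*

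**Example 2.2** (Half the covariates active)**.** If $s=m=p/2$, then $k_n\sim p\log\log n/\log^2n$. The transition occurs at $p\asymp\log^2n/\log\log n$.

**Example 2.3** (A sparse true model)**.** If $m=\lfloor n^{1/5}\rfloor$ and $s\le n^{1/6}$, then $k_n\asymp s/\log n$. PBIC is consistent if $s=o(\log n)$. If $s/\log n\to\infty$, it selects on the order of $s/\log n$ spurious covariates.

**Example 2.4** (A dense true model)**.** If $m\to\infty$ and $s\ge m\log^2n$, then $k_n=m$. PBIC selects a nonvanishing fraction of all the irrelevant covariates.

BIC is consistent in all three examples (Theorem 5.1). Theorem 2.1 gives orders of magnitude. We do not determine the constants, which depend on $f$ and $\tau$.

### 2.3. *Standard inequalities*

We use the following published results. Their constants are absolute, and $Z$ denotes a standard normal vector.

**(F1)** If $A$ is an $n\times q$ matrix of independent uniform signs and $q\le t\le n$, then $\|A^tA-nI\|\le C_0\sqrt{nt}$ with probability at least $1-2e^{-t}$. We take $C_0\ge1$. ([19], Theorem 4.6.1.)

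**(F2)** If $x$ is a vector of independent uniform signs and $\Pi$ is an orthogonal projection of rank $r$, then $P(|\Pi x|^2\le r/2)\le2e^{-c_0r}$. (Hanson–Wright inequality, [17].)

**(F3)** Let $V_i$ be independent centered vectors in $\mathbb R^3$ whose sum has identity covariance. On convex sets, the laws of $\sum V_i$ and $Z$ differ by at most $C\sum E|V_i|^3$. ([6].)

**(F4)** If $g$ is $B$-Lipschitz, then $Ee^{t(g(Z)-Eg(Z))}\le e^{t^2B^2/2}$ and $\operatorname{Var}g(Z)\le E|\nabla g(Z)|^2$. Hence the maximum of $N$ centered $B$-Lipschitz functions of $Z$ has mean at most $B\sqrt{2\log N}$. ([9].)

**(F5)** If $g$ is $C^2$ with $|\nabla g|\le B_1$ and $\|\nabla^2g\|\le B_2$, then $g(Z)$ is within total variation distance $CB_1B_2/\operatorname{Var}g(Z)$ of the normal law with the same mean and variance. ([11], Theorem 2.2.)

## 3. One covariate rotates the eigenvectors

### 3.1. *The eigenvector equation*

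Fix $J$ with $|J|=d+1$, fix $j\in J$, and let $x_j$ be column $j$ of $X$. We drop the subscript $J$ from eigenvalues and eigenvectors. Throughout this section $d$ is large. Note that $n\ge d^4$.

Call $J$ *regular* if $\|G_J-nI\|\le2C_0\sqrt{nd}$. By (F1), this has probability at least $1-2e^{-d}$. For regular $J$ we have $\lambda_1\ge n/2$ and $\lambda_{d+1}-\lambda_1\le C_1\sqrt{nd}$, where $C_1=4C_0$.

Let $\mu_1\le\dots\le\mu_d$ be the eigenvalues of $G_{J\setminus\{j\}}$, with orthonormal eigenvectors $e_i$. By interlacing, $\lambda_i\le\mu_i\le\lambda_{i+1}$. When $\mu_1>0$, the vectors $q_i=Xe_i/\sqrt{\mu_i}$ are orthonormal and do not depend on $x_j$. Put $z_i=\langle q_i,x_j\rangle$.

Let $u$ be any unit eigenvector of $G_J$, with eigenvalue $\lambda$ and $j$th coordinate $u(j)$. Taking the inner product of $G_Ju=\lambda u$ with $e_i$ gives
$$(\lambda-\mu_i)\langle u,e_i\rangle=\sqrt{\mu_i}\,z_i\,u(j).\tag{4}$$

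For an integer $L$, form the blocks $W=\{(b-1)L+1,\dots,bL\}$, $1\le b\le d/L$. The interval
$$\mathcal I_W=[\lambda_{(b-1)L+1},\lambda_{bL+1}]$$
contains $\lambda_i$ and $\mu_i$ for all $i\in W$. Given $H\ge1$, call $W$ *narrow* if this interval has length at most $HL\sqrt{n/d}$. The intervals have disjoint interiors, so for regular $J$,
$$\#\{i\le d+1:\ i\text{ is in no narrow block}\}\le C_1d/H+L.\tag{5}$$

Write $z_W=(z_i)_{i\in W}$, and $v_W=(\langle v,e_i\rangle)_{i\in W}$ for $v\in\mathbb R^p$. If $J$ is regular, $W$ is narrow and $\lambda\in\mathcal I_W$, then squaring (4) and summing over $W$ gives
$$u(j)^2|z_W|^2\le\frac{2H^2L^2}{d}|u_W|^2.\tag{6}$$

### 3.2. *Many eigenvectors involve the new covariate*

For $a\in(0,1)$, call $u_i$ *heavy* if $u_i(j)^2\ge a/d$. Call the pair $(J,j)$ *$a$-good* if $J$ is regular and at least $ad$ of the $u_i$ are heavy.

**Lemma 3.1.** *For each $\delta>0$ there is $a>0$ such that, for all large $d$, the pair $(J,j)$ is $a$-good with probability at least $1-\delta$.*

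*Proof.* Take $L=3$. Define the weight of an eigenvalue of $G_J$ to be the $(j,j)$ entry of its spectral projection. This is also the largest value of $u(j)^2$ among its unit eigenvectors. The weights of the distinct eigenvalues sum to 1.

Let $\omega_1$ be the total weight of the eigenvalues that lie in the interval of no narrow block. For regular $J$, the corresponding spectral projection has rank at most $C_1d/H+3$, by (5). Permuting the columns of $X_J$ preserves regularity and permutes the diagonal of this projection. Since the columns are exchangeable,
$$E[\omega_1;\ J\text{ regular}]\le C_1/H+3/d.$$

For $t>0$, let $\omega_2$ be the total weight of the eigenvalues that lie in the interval of some narrow block with $|z_W|\le t$. Each interval contains at most four distinct eigenvalues. For regular $J$, (6) therefore gives
$$\omega_2\le4\sum_W\psi(|z_W|),\qquad \psi(y)=\min\left\{1,\frac{18H^2}{dy^2}\right\}1_{\{y\le t\}},$$
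where the sum is over all blocks.

Condition on $X_{J\setminus\{j\}}$, with $\mu_1\ge n/2$. Then $z_W=\sum_rX_{rj}c_r$, where $c_r=(q_i(r))_{i\in W}$. These vectors satisfy $\sum_rc_rc_r^t=I_3$ and $|c_r|^2\le d/\mu_1\le2d/n$. The error in (F3) is thus at most $C\sqrt{d/n}$.

The function $\psi$ is nonincreasing with values in $[0,1]$, so the level sets of $\psi(|\cdot|)$ are balls. Also $E[|Z|^{-2};|Z|\le t]\le t$ in three dimensions. It follows that
$$E[\omega_2;\ J\text{ regular}]\le\frac{4d}{3}\left(\frac{18H^2t}{d}+C\sqrt{\frac dn}\right)\le24H^2t+C'd^{-1/2}.$$

Choose $H$ large and then $t$ small. By Markov's inequality, for large $d$ there is probability at least $1-\delta$ that $J$ is regular and $\omega_1+\omega_2\le1/2$.

On this event consider the $u_i$ belonging to the remaining eigenvalues. Their values $u_i(j)^2$ sum to at least $1/2$, and by (6) each is at most $18H^2/(t^2d)$. Those below $1/(8d)$ contribute at most $1/4$. Hence at least $t^2d/(72H^2)$ of them are at least $1/(8d)$. Take $a=\min\{1/8,\ t^2/(72H^2)\}$. □

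### 3.3. *The eigenvectors avoid any basis chosen in advance*

For an orthonormal system $\mathcal V$ in $\mathbb R^p$, define
$$D(J,\mathcal V)=\sum_i\Big(1-\max_{v\in\mathcal V}\langle u_{J,i},v\rangle^2\Big).$$
We write $D(J,J')$ when $\mathcal V$ is the eigenbasis of model $J'$.

**Lemma 3.2.** *For each $a\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $d$. If $\mathcal V$ is a function of the columns of $X$ other than $x_j$, then*
$$P\{(J,j)\text{ is }a\text{-good and }D(J,\mathcal V)<\kappa d\}\le2e^{-\kappa d}.$$

*Proof.* Put $H=4C_1/a$, and fix $L\ge4$ so large that
$$36e\,H^2L^3a^{-2}e^{-c_0L/2}\le e^{-1}.\tag{7}$$
Set
$$\eta=\frac{\sqrt{a/8}}{HL},\qquad\kappa=\frac{a\eta^2}{8L},\qquad N=\left\lceil\frac{ad}{4L}\right\rceil.$$
Condition on all columns except $x_j$. We may assume $\mu_1\ge n/2$, since otherwise $J$ is not regular. Suppose the event in the lemma occurs.

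*Step 1.* Call $u_i$ *matched* if it is within distance $\eta$ of $v$ or $-v$ for some $v\in\mathcal V$. An unmatched vector contributes at least $\eta^2/2$ to $D(J,\mathcal V)$. So fewer than $ad/(4L)$ vectors are unmatched.

By (5), for large $d$ at least $ad/2$ heavy vectors have their indices in narrow blocks. These indices occupy at least $ad/(2L)$ blocks. Hence at least $N$ narrow blocks contain the index of a vector that is both heavy and matched.

*Step 2.* Let $W$ be such a block, with vector $u$, eigenvalue $\lambda$ and match $v$. If $|z_W|\le1$, then $z_W$ is within distance 1 of the zero subspace.

Otherwise (6) gives $|u_W|\ge2\eta$, and so $|v_W|\ge\eta$. By Bessel's inequality, at most $L/\eta^2$ members of $\mathcal V$ have this property. With $M=\operatorname{diag}(\mu_i:i\in W)$, equation (4) reads
$$z_W=u(j)^{-1}M^{-1/2}(\lambda I-M)\,u_W.$$
The matrix multiplying $u_W$ has norm at most $\sqrt{2/a}\,HL=1/(2\eta)$. Therefore $z_W$ is within distance $1/2$ of
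$$\operatorname{span}\{M^{-1/2}v_W,\ M^{1/2}v_W\}.$$

In either case, $z_W$ is within distance 1 of a member of a list of subspaces of $\mathbb R^W$, each of dimension at most 2. The list does not depend on $x_j$, and its length is at most $1+L/\eta^2\le9H^2L^3/a$.

*Step 3.* Fix any $N$ blocks and one listed subspace for each. Since the $q_i$ are orthonormal, the sum of the $N$ squared distances equals $|\Pi x_j|^2$, for a fixed orthogonal projection $\Pi$ of rank at least $N(L-2)\ge NL/2\ge2N$. By (F2), this sum is at most $N$ with probability at most $2e^{-c_0NL/2}$.

There are at most $(4e/a)^N$ choices of the blocks and $(9H^2L^3/a)^N$ choices of the subspaces. By (7), the total probability is at most $2e^{-N}\le2e^{-\kappa d}$. □

## 4. Fluctuations of the prior term

### 4.1. *The expressions*

For $J\supseteq S$, with $k=|J\setminus S|$, define
$$T_J=\sum_if(\langle u_{J,i},\beta\rangle).$$
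In this section, expectations and standard deviations are taken over $\beta$ with $X$ fixed. Replacing $f(t)$ by $f(\tau t)$, we may regard $\beta$ as standard normal in $\mathbb R^s$. Constants $C$ may depend on $f$ and $\tau$.

Let $Q$ be the projection onto the coordinates in $S$, and put $w_i=Qu_{J,i}$. Then $T_J=\sum_if(\langle w_i,\beta\rangle)$, and
$$\sum_iw_iw_i^t=I_s,\qquad\sum_i(1-|w_i|^2)=k.\tag{8}$$
By the first identity and Cauchy–Schwarz, a sum of any $q$ terms of $T_J$ is a $C\sqrt q$-Lipschitz function of $\beta$. The $i$th term has mean within $C(1-|w_i|)$ of $Ef(Z_1)$. The second identity therefore gives
$$|ET_J-ET_S|\le Ck.\tag{9}$$

For the rest of the section assume $k\le s/\ell$. Put $\zeta=\ell^{-1/2}$, take $n$ large enough that $\zeta\le1/2$, and let
$$A_J=\{i:|w_i|^2\ge1-\zeta\}.$$
By (8), at most $k/\zeta\le\zeta s$ indices lie outside $A_J$. Write
$$T_J-ET_J=F_J+R_J,\tag{10}$$
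where $F_J$ is the centered sum over $A_J$. Then $R_J$ is centered and $C\sqrt{\zeta s}$-Lipschitz.

We also use the smoothed function $\bar F_J(z)=EF_J((z+Z)/\sqrt2)$. Up to an additive constant it equals $\sum_{i\in A_J}f_i(\langle w_i,z\rangle)$, where
$$f_i(y)=Ef\big((y+|w_i|Z_1)/\sqrt2\big).$$
Gaussian integration by parts gives $|f_i''|\le C/|w_i|$. Hence, by (8),
$$|\nabla\bar F_J|\le C\sqrt s,\qquad\|\nabla^2\bar F_J\|\le C.\tag{11}$$

### 4.2. *Rotation produces variance*

**Lemma 4.1.** *There is $\gamma>0$, depending only on $f$ and $\tau$, such that both $F_J-F_{J'}$ and $\bar F_J-\bar F_{J'}$ have standard deviation at least*
$$\gamma\sqrt{D(J,J')}-o(\sqrt s).$$
*The error is uniform over $X$ and over $J,J'\supseteq S$ with at most $s/\ell$ additional elements each.*

*Proof.* Let $\mathcal H_r$ be the orthonormal Hermite polynomials. A nonconstant even Lipschitz function is not a polynomial of degree at most 2. So there is an even $r\ge4$ for which the continuous function
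$$\varphi(\sigma)=E[f(\sigma Z_1)\mathcal H_r(Z_1)]$$
has $\varphi(1)\ne0$.

For unit vectors $\theta,\theta'$, we have $E[\mathcal H_r(\langle\theta,\beta\rangle)\mathcal H_r(\langle\theta',\beta\rangle)]=\langle\theta,\theta'\rangle^r$. The degree-$r$ Hermite component of $F_J$ is therefore represented isometrically by the tensor
$$V_J=Q^{\otimes r}\sum_{i\in A_J}\frac{\varphi(|w_i|)}{|w_i|^r}\,u_{J,i}^{\otimes r}.$$

Put $U_J=\sum_iu_{J,i}^{\otimes r}$, a sum of orthonormal tensors. The coefficients in $V_J$ tend to $\varphi(1)$ uniformly, and only $o(s)$ indices are omitted. Thus $\|V_J-\varphi(1)Q^{\otimes r}U_J\|=o(\sqrt s)$. Since $r$ is even, (8) gives
$$\|U_J-Q^{\otimes r}U_J\|^2=|J|-\sum_{i,l}\langle w_i,w_l\rangle^r\le\sum_i(1-|w_i|^{2r})\le rk=o(s).$$
Hence $\|V_J-\varphi(1)U_J\|=o(\sqrt s)$, and likewise for $J'$.

As $r\ge4$, Bessel's inequality gives $\sum_l\langle u_{J,i},u_{J',l}\rangle^r\le\max_l\langle u_{J,i},u_{J',l}\rangle^2$. Therefore
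$$\|U_J-U_{J'}\|^2\ge|J'|-|J|+2D(J,J')\ge2D(J,J')-s/\ell.$$

A standard deviation is at least the norm of the degree-$r$ component. Passing from $F_J$ to $\bar F_J$ multiplies that component by $2^{-r/2}$. So $\gamma=2^{-r/2}|\varphi(1)|$ works. □

### 4.3. *One spurious covariate*

**Proposition 4.2.** *Suppose $s\ge\ell$, and let $J=S\cup\{s+1\}$. Let $\sigma_n(X)$ be the standard deviation of $F_J-F_S$. For each $\delta>0$ there are $c>0$ and sets of designs of probability at least $1-\delta-o(1)$ on which $\sigma_n\ge c\sqrt s$. Uniformly on these sets, the conditional law of $(T_J-T_S)/\sigma_n$ converges weakly to $N(0,1)$.*

*Proof.* Apply Lemmas 3.1 and 3.2 with $\mathcal V$ the eigenbasis of $S$. They give $D(J,S)\ge\kappa s$ with the stated probability, and Lemma 4.1 gives the bound on $\sigma_n$. By (9), (10) and (F4), $T_J-T_S$ differs from $F_J-F_S$ by $o(\sqrt s)$ in $L^2$.

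Let $f_\alpha$ be the convolution of $f$ with the $N(0,\alpha^2)$ density, and define $F_J^\alpha$ using $f_\alpha$ in place of $f$. A centered normal density with variance in $[1/2,1]$ is at most $\sqrt2$ times the standard one. So (F4) and (8) give
$$\operatorname{Var}(F_J-F_J^\alpha)\le\sqrt2\,(s+1)\,E\big[(f'-f_\alpha')^2(Z_1)\big],$$
and the same bound holds for $S$. The last expectation tends to zero as $\alpha\to0$.

For small fixed $\alpha$, the function $F_J^\alpha-F_S^\alpha$ thus has variance at least $c^2s/4$. Its gradient is $O(\sqrt s)$ and its Hessian has norm $O(1/\alpha)$. By (F5), it is within total variation distance $O(1/(\alpha\sqrt s))$ of a normal variable. Let $n\to\infty$ and then $\alpha\to0$. □

### 4.4. *The best set of spurious covariates*

We need a version of Sudakov's inequality for nonlinear functions. It is proved in the Appendix.

**Lemma 4.3.** *Let $g_1,\dots,g_N$, $N\ge2$, be centered $C^2$ functions of a standard normal vector in $\mathbb R^s$. Suppose $|\nabla g_a|\le B\sqrt s$, $\|\nabla^2g_a\|\le B$, and $\operatorname{Var}(g_a-g_b)\ge\sigma^2s$ for $a\ne b$. Then, with absolute constants $c,C>0$,*
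$$E\max_ag_a\ge\sqrt{s\log N}\left\{c\sigma-CB\left(\frac{\log N}{s}\right)^{1/4}\right\}.$$

Put $h(k)=k\log(em/k)$, with $h(0)=0$. This function is increasing on $[0,m]$ and satisfies $h(k)\ge k$. For integer $k$, $\binom mk\le e^{h(k)}$. Below, $K$ always denotes a subset of $\{s+1,\dots,p\}$.

**Proposition 4.4.** *For each $\delta>0$ there are $c_1,c_2>0$ with the following property. If the integers $k\to\infty$ satisfy $k\le m/44$, $k\le s/\ell$ and $h(k)\le c_2s$, then*
$$P\left\{\min_{|K|=k}T_{S\cup K}-T_S\le-c_1\sqrt{s\,h(k)}\right\}\ge1-\delta-o(1).$$

*Proof. Step 1: a packing.* The fraction of $k$-sets that meet a given $k$-set in at least $k/2$ elements is at most $2^k(k/m)^{k/2}$. Greedy selection therefore gives a family $\mathcal K$ of $k$-sets whose pairwise intersections have fewer than $k/2$ elements, with
$$e^{h(k)}\ge|\mathcal K|\ge\left(\frac m{4k}\right)^{k/2}\ge e^{h(k)/4}.$$
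The last inequality uses $m/k\ge16e$.

*Step 2: separated eigenbases.* Take $a$ from Lemma 3.1 with $\delta/4$ in place of $\delta$, and take $\kappa$ from Lemma 3.2. Call $K\in\mathcal K$ good if $(S\cup K,j)$ is $a$-good for at least half of the $j\in K$. By Markov's inequality, each $K$ fails to be good with probability at most $\delta/2$. Applying it again, at least half of $\mathcal K$ is good with probability at least $1-\delta$.

If $K$ is good and $K'\in\mathcal K$ is different, then $|K\setminus K'|>k/2$. So some $j\in K\setminus K'$ makes $(S\cup K,j)$ $a$-good. The eigenbasis of $S\cup K'$ does not depend on $x_j$.

Apply Lemma 3.2 to every triple $(K,K',j)$ with $j\in K\setminus K'$. If $c_2\le\kappa/4$, the total exceptional probability is at most $2ke^{2h(k)-\kappa s}=o(1)$. Outside that event,
$$D(S\cup K,S\cup K')\ge\kappa s\quad\text{for all distinct good }K,K'.$$

*Step 3: the maximum.* Fix a design for which both conclusions of Step 2 hold. Let $J$ range over the $N$ models $S\cup K$ with $K$ good. For large $n$ we have $h(k)/5\le\log N\le h(k)\le c_2s$.

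By Lemma 4.1 and (11), Lemma 4.3 applies to the functions $-\bar F_J$ with $\sigma=\gamma\sqrt\kappa/2$. Decrease $c_2$ so that the second term in its bound is at most half the first. Then, for some $c_1>0$,
$$E\max_J(-F_J)\ge E\max_J(-\bar F_J)\ge2c_1\sqrt{s\,h(k)}.$$
The first inequality is Jensen's, since $(\beta+Z)/\sqrt2$ is standard normal.

By (F4), $E\max_JR_J\le C\sqrt{\zeta s\,h(k)}$. The bound in (9) is also $o(\sqrt{s\,h(k)})$, because $k^2\le s\,h(k)/\ell$. So $\max_J(T_S-T_J)$ has mean at least $(2c_1-o(1))\sqrt{s\,h(k)}$. It is $C\sqrt s$-Lipschitz and $h(k)\to\infty$, so (F4) completes the proof. □

## 5. Consistency of PBIC and of a modification

### 5.1. *Proof of Theorem 2.1*

**Step 1: uniform approximations.** By (F1) with $t=n^{1/4}$, with probability tending to one,
$$\|G_J/n-I\|\le C_0n^{-3/8}\quad\text{for all }J.\tag{12}$$
Since $E|X^t\varepsilon|^2=np$ and $|\beta|=O_P(\sqrt p)$, on this event we have
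$$\max_J|\hat\beta_J|\le\frac{2|X^tY|}{n}=O_P(\sqrt p),\qquad\max_{J\supseteq S}|\hat\beta_J-\beta|\le\frac{2|X^t\varepsilon|}{n}=O_P(\sqrt{p/n}).\tag{13}$$

We can now check the claims of Section 2.1. By (12), the second term of (1) is $|J|\ell+O(n^{-1/8})$. By (13), removing the square-root factors changes the third term by $O_P(p/n)$. Thus PBIC and PBIC* have the form (2).

For independent priors with density $g$, the exact criterion is
$$\mathrm{RSS}_J+\sum_i\log\frac{\lambda_{J,i}}{2\pi}-2\sum_i\log E_{Z_1}\,g\big(\langle u_{J,i},\hat\beta_J\rangle+Z_1/\sqrt{\lambda_{J,i}}\big).$$
If $\log g$ is Lipschitz, deleting the $Z_1$ terms changes this by $O(p/\sqrt n)$. So (2) holds with $f=-2\log(\sqrt{2\pi}\,g)$.

For any criterion of the form (2), (13) gives, uniformly in $K$,
$$\mathrm{IC}(S\cup K)-\mathrm{IC}(S)=\mathrm{RSS}_{S\cup K}-\mathrm{RSS}_S+|K|\ell+T_{S\cup K}-T_S+o_P(1).\tag{14}$$

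**Step 2: no true covariate is omitted.** With probability tending to one, $\min_{j\in S}|\beta_j|\ge n^{-1/4}/\ell$. Let $\hat\beta$ be the mle in the full model. By (12) and (13), with probability tending to one every $J\not\supseteq S$ satisfies
$$\mathrm{RSS}_J-\mathrm{RSS}_{\rm full}=|X(\hat\beta_J-\hat\beta)|^2\ge\frac n2\min_{j\in S}\hat\beta_j^2\ge\frac{\sqrt n}{8\ell^2}.$$
On the other hand, $\mathrm{RSS}_S-\mathrm{RSS}_{\rm full}=O_P(p)$. All the other terms of (2) are $O_P(p\ell)=o_P(\sqrt n/\ell^2)$, uniformly in $J$. Hence $P(\hat J\supseteq S)\to1$.

**Step 3: part (a).** For $|K|=k$ and $X$ of full rank, $\mathrm{RSS}_S-\mathrm{RSS}_{S\cup K}$ is $\chi^2_k$. Since $Ee^{0.4\chi_k^2}=5^{k/2}$, we have $P(\chi_k^2>3k\ell/4)\le(\sqrt5\,n^{-0.3})^k$. There are at most $n^{k/4}$ sets of size $k$. So, with probability tending to one,
$$\mathrm{RSS}_S-\mathrm{RSS}_{S\cup K}\le\tfrac34|K|\ell\quad\text{for all }K.\tag{15}$$

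Fix $y>0$. By (9) and (F4), for each $K$ of size $k\ge1$ the inequality
$$T_{S\cup K}-T_S\ge-Ck-C\sqrt{(s+k)(h(k)+ky)}$$
fails with probability at most $e^{-h(k)-ky}$. These probabilities sum over all nonempty $K$ to at most $1/(e^y-1)$.

Now use $k\le h(k)\le k\ell$, together with (14) and (15). With probability at least $1-1/(e^y-1)-o(1)$,
$$\mathrm{IC}(S\cup K)-\mathrm{IC}(S)\ge\frac{|K|\ell}5-C_y\sqrt{s\,h(|K|)}\quad\text{for all }K,\tag{16}$$
where $C_y\ge1$ does not depend on $n$.

Suppose (16) holds, $\hat J\supseteq S$ and $\hat k>k_n$. Then $k_n<m$, so equality holds in (3) at $k_n$. Since $\mathrm{IC}(\hat J)\le\mathrm{IC}(S)$,
$$\hat k\ell^2\le25C_y^2\,s\log(em/\hat k)\le25C_y^2\,s\log(em/k_n)=25C_y^2\,k_n\ell^2.$$
As $y$ is arbitrary, $\hat k=O_P(k_n)$. If $s\log(em)=o(\ell^2)$, then $k_n\to0$, which gives consistency.

**Step 4: part (b).** Suppose $k_n\to\infty$, and put $\Lambda=\sqrt{s\,h(k_n)}$. For large $n$, (3) gives
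$$k_n\le s/\ell,\qquad h(k_n)\le s,\qquad k_n\ell\le\Lambda.$$
For $0<\alpha\le1$, the definition of $h$ gives
$$\alpha h(k_n)\le h(\alpha k_n)\le\alpha\log(e/\alpha)\,h(k_n).\tag{17}$$

Take $c_1,c_2$ from Proposition 4.4 with $\delta/2$ in place of $\delta$. Fix $\alpha\le1/44$ so small that $\alpha\log(e/\alpha)\le c_2$ and $c_1\sqrt{\alpha/2}\ge3\alpha$. The proposition then applies to $k=\lfloor\alpha k_n\rfloor$, and $h(k)\ge\alpha h(k_n)/2$ for large $n$.

Adding covariates cannot increase RSS. So (14) shows that, with probability at least $1-\delta/2-o(1)$,
$$\mathrm{IC}(\hat J)-\mathrm{IC}(S)\le\alpha\Lambda-3\alpha\Lambda+1\le-\alpha\Lambda.$$

Choose $y$ with $1/(e^y-1)\le\delta/2$, and compare this with (16). With probability at least $1-\delta-o(1)$, we obtain $h(\hat k)\ge(\alpha/C_y)^2h(k_n)$. By (17), this implies $\hat k\ge ck_n$ for any $c\in(0,1)$ with $c\log(e/c)<(\alpha/C_y)^2$.

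If $m\to\infty$ and $s\log m/\ell^2\to\infty$, every fixed $k$ eventually satisfies the inequality in (3). Thus $k_n\to\infty$, and $P(\hat J=S)\to0$.

**Step 5: part (c).** For $J=S\cup\{s+1\}$, (14) reads
$$\mathrm{IC}(J)-\mathrm{IC}(S)=\ell+T_J-T_S+O_P(1).$$
On the designs of Proposition 4.2, this is negative with probability $\Phi(-\ell/\sigma_n)+o_P(1)$, where $\Phi$ is the standard normal distribution function and $\sigma_n\ge c\sqrt s$.

The quantity $\Phi(-\ell/\sigma_n)$ is bounded away from zero if $\liminf s/\ell^2>0$, and tends to $1/2$ if $s/\ell^2\to\infty$. Since $\delta$ is arbitrary, both probability statements follow. The argument is valid along subsequences, so consistency requires $s=o(\ell^2)$. For bounded $m$, part (a) gives the converse. □

Two remarks clarify the scope of the theorem. First, the same proof applies if we add a penalty depending on $|J|$ whose increments lie in $[0,C\log n]$. Only the constants change. A multiplicity correction such as $2|J|\log p$ therefore does not move the barrier.

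Second, it matters that the true covariates are themselves subject to selection. If they were common to all candidate models, PBIC would give them a flat prior, and they would not enter the diagonalization.

### 5.2. *A closed-form version without the barrier*

The closed form of PBIC only requires coordinates in which the likelihood factorizes. Instead of the eigenvector coordinates, use the symmetric orthogonalization of [14]:
$$\xi=(G_J/n)^{1/2}\beta_J,\qquad\hat\xi_J=(G_J/n)^{1/2}\hat\beta_J.$$
The information matrix for $\xi$ is $nI$. Give its coordinates independent robust priors as in formula (9) of [5], with $d_i=1/n$ and $b_i=1$. The one-dimensional integral evaluated there yields the exact criterion
$$\mathrm{PBIC}_{\rm sym}(J)=\mathrm{RSS}_J+|J|\log(1+n)+\sum_{j\in J}f_R\left(\sqrt{\frac n{n+1}}\,\hat\xi_{J,j}\right).\tag{18}$$

**Theorem 5.1.** *In the sampling model of Section 2.1, $\mathrm{PBIC}_{\rm sym}$ is consistent for all $s,m\ge1$ with $s+m\le n^{1/4}$. So are BIC and the exact Bayes criterion with $N(0,bI)$ priors, for fixed $b>0$.*

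*Proof.* Step 2 of Section 5.1 applies to each criterion, since the terms other than RSS are uniformly $O_P(p\ell)$. It remains to treat $J=S\cup K$.

By (12) and (13), $|\hat\xi_J-\beta|=O_P(n^{-3/8}\sqrt p)$ uniformly in $K$. The last sum in (18) is therefore
$$\sum_{j\in S}f_R(\beta_j)+|K|\log2+O_P(n^{-1/8}).$$
For the normal prior, the criterion is
$$\mathrm{RSS}_J+\log\det(I+bG_J)+\hat\beta_J^t(bI+G_J^{-1})^{-1}\hat\beta_J=\mathrm{RSS}_J+|J|\log(bn)+|\beta|^2/b+o_P(1).$$

In all three cases, the criterion at $S\cup K$ minus the criterion at $S$ is
$$\mathrm{RSS}_{S\cup K}-\mathrm{RSS}_S+|K|(\ell+O(1))+o_P(1),$$
uniformly in $K$. By (15), with probability tending to one this is positive for every nonempty $K$. □

In this problem, then, no fixed symmetric prior with Lipschitz log density improves the order of the dimension that PBIC can handle, as long as the prior is independent along the eigenvectors. Heavy tails and a closed form can both be kept by changing the coordinates. The multivariate robust prior of [4] is another closed-form construction that involves no choice of eigenvectors.

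## 6. Appendix

*Proof of Lemma 4.3.* We follow the interpolation method of [10], in the form used for functions of Gaussian vectors in [16]. Let $Z,Z'$ be independent standard normal vectors, write $g=(g_1(Z),\dots,g_N(Z))$, and define
$$\Gamma_{ab}(z)=\int_0^1\big\langle\nabla g_a(z),\ E\nabla g_b(tz+\sqrt{1-t^2}\,Z')\big\rangle\,dt.$$
For Lipschitz $F$, the Gaussian covariance identity states that
$$E[F(Z)g_b(Z)]=\int_0^1E\big\langle\nabla F(Z),\nabla g_b(tZ+\sqrt{1-t^2}\,Z')\big\rangle\,dt.$$
It follows that $E\Gamma_{ab}=c_{ab}:=E[g_ag_b]$. It also follows that, for smooth $\Psi$ with bounded gradient,
$$E[g_b\Psi(g)]=\sum_aE[\partial_a\Psi(g)\,\Gamma_{ab}].\tag{19}$$
Each $\Gamma_{ab}$ is $2B^2\sqrt s$-Lipschitz. By (F4),
$$\Delta:=E\max_{a,b}|\Gamma_{ab}-c_{ab}|\le CB^2\sqrt{s\log N}.$$

Let $g^*$ be a centered normal vector with covariance $(c_{ab})$, independent of $Z$. For $\theta>0$, put $M(y)=\theta^{-1}\log\sum_ae^{\theta y_a}$. Then
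$$0\le M(y)-\max_ay_a\le\frac{\log N}{\theta},\qquad\sum_{a,b}|\partial_{ab}M|\le2\theta.$$
Let $g^{(t)}=\sqrt t\,g+\sqrt{1-t}\,g^*$. Using (19) for $g$ and Gaussian integration by parts for $g^*$,
$$\left|\frac d{dt}EM(g^{(t)})\right|=\frac12\left|\sum_{a,b}E\big[\partial_{ab}M(g^{(t)})(\Gamma_{ab}-c_{ab})\big]\right|\le\theta\Delta.$$
Integrating over $t$ and optimizing over $\theta$ gives
$$E\max_ag_a\ge E\max_ag_a^*-2\sqrt{\Delta\log N}.$$
Since $E(g_a^*-g_b^*)^2\ge\sigma^2s$ for $a\ne b$, Sudakov's inequality ([9]) gives $E\max_ag_a^*\ge c\sigma\sqrt{s\log N}$. Substituting the bound on $\Delta$ proves the lemma. □
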